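\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newlist{thmlist}{enumerate}{1}
\setlist[thmlist]{label=\textup{(\roman*)},leftmargin=2.2em,itemsep=1pt,topsep=2pt}
\newcommand{\pitem}[1]{\leavevmode\par\noindent\textup{(#1)}\enspace\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\load}{\ell}
\newcommand{\fdom}{\preceq_{\mathrm f}}
\newcommand{\nfdom}{\npreceq_{\mathrm f}}

\title{The Dimension and Crossing Number\\ of the Dominance Order in Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bin packing pattern dominates another if its items, used as bins, can hold
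the items of the other. Ataei recently mapped patterns to smooth curves, the
numerators of their Lehmer transforms, so that dominance implies the pointwise
order of the curves, and left open a characterization of dominance itself. We
determine what a characterization by curves costs. Let $N$ be the number of all
patterns with integer weights for the capacity $c$. Whenever the pointwise
order of a family of curves coincides with dominance on these patterns, two of
the curves cross $N^{1-o(1)}$ times. The exponent is optimal, and Ataei's
curves cross fewer than $2\sqrt c$ times. The bound is unconditional, and it
persists if the curves need only respect dominance and reject the pairs that
all superadditive functions miss. In particular, the $p(c)$ integer partitions
of $c$, ordered by refinement, have order dimension $p(c)^{1-o(1)}$. For
patterns of at most $k$ items, with $k\ge2$ fixed, the dimension is
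$\Theta(c^{k-1})$. We also show that in the worst case Ataei's curves certify
dominance only after the bins are stretched by a factor $\Theta(c^{1/4})$,
while simple piecewise linear curves achieve the factor $2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Exact methods for bin packing and cutting stock work with patterns, the
multisets of item weights that fit in one bin, and they save effort by
discarding patterns that others make redundant. The standard criterion is the
dominance of Martello and Toth~\cite{martello}: $B$ dominates $A$ if the items
of $A$ can be packed into bins whose sizes are the weights of $B$. This test is
a packing problem of its own. One would rather attach to each pattern, once, a
list of scores or a curve, and compare those. Ataei~\cite{ataei} proposes such
a curve, the power sum $Z_F(s)=\sum_{x\in F}x^s$ that forms the numerator of
the Lehmer transform. For $s\ge1$ it can only grow along the dominance order.
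So does $\sum_{x\in F}f(x)$ for every $f$ in the cone of nondecreasing
superadditive functions, and this cone decides exactly the fractional
relaxation of dominance~\cite[Theorem~1]{ataei}. Neither decides dominance
itself, whose characterization that paper poses as an open problem.

We show that a characterization by curves is, on a logarithmic scale, as
complex as a table of all patterns. With integer weights and capacity $c$ there
are $N=\exp\bigl((1+o(1))\pi\sqrt{2c/3}\bigr)$ patterns, and one score per
pattern describes the order trivially. Our main result,
Theorem~\ref{thm:main}, says that in every family of curves whose pointwise
order is dominance, some two curves cross $N^{1-o(1)}$ times. Hence a list of
scores needs $N^{1-o(1)}$ entries, and polynomial curves need degree
$N^{1-o(1)}$. The curves are not assumed to be additive, continuous or
efficiently computable. The bound holds on the full patterns alone, and it
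holds even when all tests of the cone are free and the curves, still
respecting dominance, have to reject only what the cone lets through.

Two further results show what is gained by asking for less. If a pattern has at
most $k$ items, for a fixed $k\ge2$, then $\Theta(c^{k-1})$ scores are
necessary and sufficient, and curves must cross $\Omega(c^{k-3})$ times
(Theorem~\ref{thm:few}). If a comparison of curves has to certify dominance
only after the bins are stretched, then the power sums need the factor
$\Theta(c^{1/4})$, while the sums $\sum_{x\in F}\max(x-s,0)$ need at most $2$
(Theorem~\ref{thm:stretch}). The factor $1+\epsilon$ costs
$2^{\Omega(1/\epsilon)}$ crossings for small $\epsilon$ and $c\ge\epsilon^{-2}$.

The notions we use come from order theory. Dimension is due to Dushnik and
Miller~\cite{dushnik}, and our upper bounds are the chain argument of
Dilworth~\cite{dilworth}. Golumbic, Rotem and Urrutia~\cite{golumbic}
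introduced the crossing number of an order. Sidney, Sidney and
Urrutia~\cite{sidney} constructed orders with any given crossing number, and
the three-layer configuration of Lemma~\ref{lem:probes} is in the spirit of
their work and of Brightwell and Winkler~\cite{brightwell}. On full patterns,
dominance is the classical refinement order of integer
partitions~\cite{ziegler}. Dimension has been studied for the containment order
of partitions~\cite{engen} and for divisibility and multiset
orders~\cite{lewis,haiman}, but we know of no earlier asymptotic lower bound on
either parameter for refinement. On the packing side, the closest work is that
of Kuperberg~\cite{kuperberg}, who proved that the power sums characterize an
asymptotic form of dominance between tensor powers. We borrow the half-full
argument of his Lemma~3.1 in Section~\ref{sec:stretch}. The recent unbounded
additive gaps of the configuration relaxation~\cite{openai,doron,ripatti}
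measure how far a single instance can be from its fractional relaxation, which
is a different question from how many tests are needed to repair the
relaxation. Our construction uses offsets to force the roles of items, as in
the reductions of Garey and Johnson~\cite{garey}, and it counts intervals
across a cut, as Ripatti~\cite{ripatti} does. Its new element is a light
packing instance whose infeasibility can be repaired at almost any single
weight, but not by a much larger allowance spread over all those weights.

Section~\ref{sec:curves} sets up curves and the counting lemma behind the
crossing bounds. Section~\ref{sec:stretch} determines the stretch of the power
sums, and Section~\ref{sec:few} treats patterns with few items.
Section~\ref{sec:deficit} builds the instance just described, from which
Section~\ref{sec:main} derives the main theorem.
Section~\ref{sec:conclusion} discusses what remains open, and
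Appendix~\ref{app:proofs} contains the one long verification.

\section{Monotone Curves}\label{sec:curves}

This section defines what it means for curves to represent dominance, and
isolates a configuration of patterns that forces them to cross often.

Unless stated otherwise, a multiset is finite and consists of positive
integers. We write $A+B$ for the union with multiplicities added,
$x^{\times h}$ for $h$ copies of $x$, and $\load(F)$ for the sum of $F$, its
load. The tail count $n_F(x)$ is the number of elements of $F$ that are at
least $x$, so that $\load(F)=\sum_{x\ge1}n_F(x)$. We write $A\preceq B$, and
say that $B$ dominates $A$, if the items $A$ can be packed into bins of sizes
$B$. This relation is transitive.

A pattern is a nonempty multiset of load at most $c$, and it is full if its
load is $c$. These are the patterns of the instance that has every weight from
$1$ to $c$ in ample supply. With $p(m)$ the number of partitions of $m$, there
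are $p(c)$ full patterns and $N=\sum_{m=1}^cp(m)$ patterns. By the theorem of
Hardy and Ramanujan~\cite{hardy},
\begin{equation}\label{eq:hr}
  \log p(c)=\pi\sqrt{2c/3}+O(\log c),\qquad \log N=\pi\sqrt{2c/3}+O(\log c).
\end{equation}
Let $\calC$ be the cone of functions $f:[0,c]\to\R_{\ge0}$ that are
nondecreasing and superadditive, and put $f(F)=\sum_{x\in F}f(x)$. We write
$A\fdom B$ if $f(A)\le f(B)$ for all $f\in\calC$. This follows from
$A\preceq B$, and by \cite[Theorem~1]{ataei} it is equivalent to the existence
of a fractional packing of $A$ into $B$.

\begin{lemma}[Rules for dominance]\label{lem:rules}
  The following hold for all multisets.
  \begin{thmlist}
  \item If $A\preceq B$ and $A'\preceq B'$, then $A+A'\preceq B+B'$.
  \item If $A+F\preceq B+F$, then $A\preceq B$.
  \item If $n_A(x)\le n_B(x)$ for all $x\ge1$, then $A\preceq B$.
  \end{thmlist}
\end{lemma}

\begin{proof}
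  \pitem{i} Use the two packings side by side.
  \pitem{ii} It suffices to treat $F=\{x\}$. If the added item $x$ is not in
  the added bin $x$, exchange it with the whole content of that bin, which
  weighs at most $x$. The added item then fills the added bin, and both can be
  deleted.
  \pitem{iii} The $j$th largest element of $A$ fits in the $j$th largest
  element of $B$.
\end{proof}

\begin{definition}[Families of curves]\label{def:curves}
  A family of curves on a set of patterns assigns to each pattern $F$ of the
  set a function $\Phi_F:I\to\R$, on a common domain $I\subseteq\R$. It is
  \emph{monotone} if $A\preceq B$ implies $\Phi_A\le\Phi_B$ on $I$. It
  \emph{rejects} the pair $(A,B)$ if $\Phi_A(s)>\Phi_B(s)$ for some $s\in I$.
  A monotone family
  \begin{thmlist}
  \item is \emph{exact} if it rejects every pair with $A\npreceq B$;
  \item \emph{matches the cone} if it rejects every pair with $A\nfdom B$;
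  \item \emph{completes the cone} if it rejects every pair with $A\fdom B$ and
    $A\npreceq B$.
  \end{thmlist}
  Two curves cross $r$ times if their difference takes nonzero values of
  alternating signs at some points $s_0<\dots<s_r$ of $I$. The \emph{crossing
  number} of the family is the supremum of such $r$ over all pairs of curves.
\end{definition}

An exact family both matches and completes the cone. A list of $d$ scores is a
family with $|I|=d$, and its crossing number is less than $d$. The dimension of
a set of patterns is the least $|I|$ of an exact family on it, which is the
usual order dimension. The crossing number of the set is the least crossing
number of an exact family on it. The scores $F\mapsto[G\preceq F]$, one for
each pattern $G$ of the set, form an exact family, so both parameters are at
most $N$.

A large dimension does not by itself exclude simple curves, since a single
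family of parabolas already carries infinitely many scores. To force crossings
we add a small middle layer of patterns, which we call probes.

\begin{lemma}[Probes]\label{lem:probes}
  Let $\Lambda$ be a finite set with $|\Lambda|\ge2$, and let $A_\lambda$ and
  $B_\lambda$ be patterns for $\lambda\in\Lambda$. Suppose that there is a set
  of at most $q$ patterns, the probes, such that for all $\lambda\ne\mu$ some
  probe $G$ satisfies $A_\lambda\preceq G\preceq B_\mu$. Then every monotone
  family on these patterns that rejects all pairs $(A_\lambda,B_\lambda)$ has
  $|I|\ge|\Lambda|$ and crossing number at least $|\Lambda|/q^2$.
\end{lemma}

\begin{proof}
  Choose $s_\lambda\in I$ with
  $\Phi_{A_\lambda}(s_\lambda)>\Phi_{B_\lambda}(s_\lambda)$. For
  $\lambda\ne\mu$ take probes with $A_\lambda\preceq G\preceq B_\mu$ and
  $A_\mu\preceq G'\preceq B_\lambda$. At $s_\lambda$ we have
  $\Phi_G\ge\Phi_{A_\lambda}>\Phi_{B_\lambda}\ge\Phi_{G'}$, and symmetrically
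  at $s_\mu$, so
  \begin{equation}\label{eq:flip}
    \Phi_G(s_\lambda)>\Phi_{G'}(s_\lambda),\qquad
    \Phi_G(s_\mu)<\Phi_{G'}(s_\mu).
  \end{equation}
  The points $s_\lambda$ are therefore distinct. Across each of the
  $|\Lambda|-1$ gaps between consecutive ones, the difference of some two
  probes changes sign. One pair of probes does so across at least
  $(|\Lambda|-1)/\binom q2\ge|\Lambda|/q^2$ gaps, and its curves cross at
  least that often.
\end{proof}

\section{Stretch of the Power Curves}\label{sec:stretch}

This section measures how much the curves of~\cite{ataei} lose, and shows that
equally simple curves lose far less.

For real $\alpha\ge1$ let $\alpha B$ be the bins $B$ with all sizes multiplied
by $\alpha$. The stretch of a family on all patterns is the least $\alpha\ge1$
such that $\Phi_A\le\Phi_B$ on $I$ implies that $A$ can be packed into
$\alpha B$. We compare the power curves and the hinge curves,
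\begin{equation*}
  Z_F(s)=\sum_{x\in F}x^s\quad(s\ge1),\qquad
  \Psi_F(s)=\sum_{x\in F}\max(x-s,0)\quad(s\ge0).
\end{equation*}
The representation in~\cite{ataei} is $\log Z_F$, which has the same pointwise
order and the same crossings as $Z_F$. Both families are monotone, since their
summands lie in $\calC$. Two patterns together have load at most $2c$, hence
fewer than $2\sqrt c$ distinct weights. So $Z_A-Z_B$ is an exponential sum with
fewer than $2\sqrt c$ terms, and $\Psi_A-\Psi_B$ has fewer than $2\sqrt c$
linear pieces before it vanishes. Both crossing numbers are thus below
$2\sqrt c$.

\begin{theorem}[Stretch]\label{thm:stretch}
  Let $c\ge4$.
  \begin{thmlist}
  \item The stretch of the power curves lies between $c^{1/4}-2$ and
    $3c^{1/4}$.
  \item The stretch of the hinge curves is at most $2$.
  \end{thmlist}
\end{theorem}

\begin{proof}
  Both upper bounds start in the same way. If $A$ cannot be packed into
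  $\alpha B$, place its items in nonincreasing order, each in any bin with
  room, and let $x$ be the first item that fits nowhere. At that moment every
  bin of size $\alpha b\ge x$ is nonempty, holds only items of weight at least
  $x$, and has load greater than $\alpha b-x$.

  \pitem{i} Suppose that this happens with $\alpha=3c^{1/4}>4$ and
  $Z_A\le Z_B$. Let $m\le c$ be the total weight of the items of $A$ that weigh
  at least $x$, and let $\beta$ be the sum of the $b\in B$ with
  $\alpha b\ge x$. These bins are more than half full, so
  $\beta\le2m/\alpha<m\le Z_B(1)$. Hence some $b\in B$ has $\alpha b<x$, and
  $x>\alpha$. For every $t\ge0$,
  \begin{equation*}
    m\le\frac{Z_A(1+t)}{x^t}\le\frac{Z_B(1+t)}{x^t}
    \le\beta\Bigl(\frac\beta x\Bigr)^t+\frac{c}{\alpha^t}
    \le\frac{2m}{\alpha}\Bigl(\frac{2m}{\alpha^2}\Bigr)^t+\frac{c}{\alpha^t}.
  \end{equation*}
  With $t=\log(2c/m)/\log\alpha$ the last term equals $m/2$, and taking
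  logarithms gives
  \begin{equation*}
    \log\alpha\cdot\log\frac\alpha4\;\le\;\log\frac{2c}{m}\cdot\log\frac{2m}{\alpha^2}.
  \end{equation*}
  The first three logarithms are positive, hence so is the fourth. The
  inequality of arithmetic and geometric means yields
  $\log(\alpha/4)\le\frac12\log(4c/\alpha^2)$. Thus $\alpha^2\le8\sqrt c$, a
  contradiction.

  For the lower bound we may assume $c^{1/4}>3$. Let
  $y=\lfloor c^{1/4}\rfloor-1$, and take the patterns $A=y^{\times y^2}$ and
  $B=\{y^2\}+1^{\times y^4}$. Then $Z_A(s)=y^{s+2}\le y^{2s}+y^4=Z_B(s)$ for
  all $s$. If $\alpha<y$, the stretched unit bins hold no item of $A$, and the
  remaining bin has size $\alpha y^2<\load(A)$. So the stretch is at least $y$.

  \pitem{ii} Let $\alpha=2$ and $s=x/2$. An item of weight at least $x$
  contributes at least half its weight to $\Psi_A(s)$. For each $b\in B$ with
  $b\ge s$, the content of its stretched bin therefore contributes more than
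  $(2b-x)/2=b-s$. The unplaced item contributes $x/2$ in addition, so
  $\Psi_A(s)>\Psi_B(s)$.
\end{proof}

The stretch can thus be lowered from a power of $c$ to a constant under the
same bound on crossings. The next section shows that it becomes expensive as it
approaches one.

\section{Patterns with Few Items}\label{sec:few}

This section applies Lemma~\ref{lem:probes} to a simple configuration, in which
one small item misses each of $k$ bins by one unit. It determines the order of
growth of the dimension for every fixed $k\ge2$, and its bounds are already
large at moderate capacities.

\begin{theorem}[Few items]\label{thm:few}
  Let $k\ge2$ and $w\ge2$ be integers with $wk(3k+1)\le2c$.
  \begin{thmlist}
  \item On the patterns with at most $k$ items, every monotone family that
    matches the cone has $|I|\ge w^{k-1}/k$ and crossing number at least
    $w^{k-3}/k^3$.
  \item On these patterns there is an exact family with $|I|\le(c+1)^{k-1}$.
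    For fixed $k$ their dimension is therefore $\Theta(c^{k-1})$.
  \item Every monotone family on all patterns with stretch at most $1+1/(6k)$
    has crossing number at least $2^{k-3}/k^3$.
  \end{thmlist}
\end{theorem}

\begin{proof}
  \pitem{i} Let $\Lambda$ be a largest subset of $\{0,\dots,w-1\}^k$ on which
  the coordinate sum is constant. There are fewer than $kw$ sums, so
  $|\Lambda|>w^{k-1}/k\ge1$. Put $M_j=(3j-2)w$. For $\lambda\in\Lambda$ define
  $A_\lambda=\{x_1,\dots,x_k\}$ and $B_\lambda=\{b_1,\dots,b_k\}$ by
  \begin{equation*}
    x_1=M_1+\lambda_1,\qquad x_j=M_j+\lambda_j-x_1\quad(j\ge2),\qquad
    b_j=M_j+\lambda_j-1 .
  \end{equation*}
  The probes are the $kw$ multisets
  $G_{j,\theta}=\{M_j+\theta\}+\{M_i-1:i\ne j\}$, for $1\le j\le k$ and
  $0\le\theta<w$. In each of these multisets the $j$th weight is positive and
  below $M_j+w$. The loads are thus below $wk(3k+1)/2\le c$, and all are
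  patterns. Since $w\le x_1<2w$, we have
  \begin{equation}\label{eq:windows}
    M_{j-1}+w<x_j\le M_j-1\qquad(j\ge2).
  \end{equation}

  If $\lambda\ne\mu$, there is a $j$ with $\lambda_j<\mu_j$. Put
  $\theta=\lambda_j$. The bin $M_j+\theta$ of $G_{j,\theta}$ holds $x_1$,
  together with $x_j$ if $j\ge2$, and every other $x_i$ fits in the bin
  $M_i-1$. So $A_\lambda\preceq G_{j,\theta}$, and
  $G_{j,\theta}\preceq B_\mu$ weight by weight.

  It remains to check that $A_\lambda\nfdom B_\lambda$. Give the weight $x_j$
  the profit $c^j$, and let $f(y)$ be the largest profit of a multiset of these
  weights with load at most $y$. Then $f\in\calC$ and $f(x_j)\ge c^j$. We have
  $f(b_1)=0$, because $b_1=x_1-1$ and $x_1$ is the smallest weight. For $j\ge2$
  we have $b_j=x_j+x_1-1$, and by~\eqref{eq:windows} a multiset that fits in
  $b_j$ is either $\{x_j\}$ or has at most $c$ items, all of index below $j$.
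  Hence $f(b_j)\le c^j$, and $f(A_\lambda)>f(B_\lambda)$. Lemma~\ref{lem:probes}
  with $q=kw$ gives both bounds.

  \pitem{ii} Patterns that agree after one largest item is deleted form a
  chain, and there are at most $(c+1)^{k-1}$ such chains. For each chain
  $\Gamma$ take the monotone score $F\mapsto|\{G\in\Gamma:G\preceq F\}|$. If
  $A\npreceq B$ and $\Gamma$ contains $A$, then every $G\in\Gamma$ with
  $G\preceq B$ lies strictly below $A$. This score therefore rejects $(A,B)$.
  Part (i) with the largest admissible $w$ gives the matching lower bound.

  \pitem{iii} Use the patterns of part (i) with $w=2$. Every $b_j$ is below
  $6k$, so stretching adds less than one unit to each bin and allows no new
  packing. The family must then reject every $(A_\lambda,B_\lambda)$, and
  Lemma~\ref{lem:probes} applies.
\end{proof}

At $c=78\,080$, the largest capacity of the augmented benchmark classes
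in~\cite{ataei}, the choice $k=100$, $w=5$ forces more than $10^{61}$
crossings on the set of all patterns. With $k=\lfloor\sqrt c/2\rfloor$, part
(i) shows that even fractional dominance needs $\exp(\Omega(\sqrt c))$
crossings. This falls short of $N^{1-o(1)}$, because the construction keeps its
weights far apart and so uses very few of the patterns. Reaching the true
exponent requires a device that works on almost arbitrary partitions.

\section{A Movable Deficit}\label{sec:deficit}

This section constructs that device. An item $x-1$ and a bin $x$ together allow
a packing to gain one unit at the weight $x$: something of weight $x$ goes into
the bin, and the item takes its former place. We build items $P$ and bins $Q$
for which $H$ such gains at any one weight of a long range suffice, while $H-1$
gains at every weight of that range do not.

Fix integers $H\ge2$ and $g\ge2$, put $V=Hg$, and let $L>(H+2)V$ be a multiple
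of $g$. Define the sets of integers
\begin{gather*}
  Y_1=\{y:\ HV<y<L,\ g\mid y\},\qquad Y_2=\{V+1,\dots,V+g-1\},\\
  X=\{x:\ (H+2)V<x<L,\ g\nmid x\}.
\end{gather*}
Every $x\in X$ is a sum $u_1+u_2$ with $u_i\in Y_i$, namely with
$u_1=g\lfloor x/g\rfloor-V$. The allowance that is spread over $X$ consists of
the items and the bins
\begin{equation*}
  E^-=\sum_{y\in Y_1}y^{\times(H-1)},\qquad
  E^+=\sum_{y\in Y_1}(y+g-1)^{\times(H-1)} .
\end{equation*}
Their tail counts satisfy
\begin{equation}\label{eq:allowance}
  n_{E^+}(x)-n_{E^-}(x)\ge0\ \text{ for all }x,\qquad
  n_{E^+}(x)-n_{E^-}(x)=H-1\ \text{ for }x\in X.
\end{equation}

\begin{theorem}[Movable deficit]\label{thm:deficit}
  There are multisets $P$ and $Q$ with the following properties.
  \begin{thmlist}
  \item $\load(Q+E^+)=O\bigl(H^{13}L\,(L/g+g)\bigr)$, with an absolute constant.
  \item $P+(x-1)^{\times H}\preceq Q+x^{\times H}$ for every $x\in X$.
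  \item $P+E^-\npreceq Q+E^+$.
  \end{thmlist}
\end{theorem}

The construction has two sides, $i=1,2$, and side $i$ selects the summand
$u_i$. Splitting $x$ in this way avoids an item for every weight in $X$, and is
the source of the saving $1/g$ in part (i). For each side $i$ and each label
$y\in Y_i$, the multiset $P$ contains $H$ \emph{light} items of weight $y$ and
the \emph{heavy} items on the left of Table~\ref{tab:gadget}. There are five
classes of heavy items on each side, ten in all. Number them $0,\dots,9$ in any
order, and give class $j$ the offset
\begin{equation*}
  K_j=4H^2L\,(H+1)^j .
\end{equation*}
The weight of a heavy item is the offset of its class plus its deviation.

Each bin of $Q$ comes with a prescription, a number of heavy items of each
class. Each side has the bins on the right of Table~\ref{tab:gadget}, and the
size of such a bin is the sum of the offsets of its prescribed items. In
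addition there are $H$ \emph{joint} bins. A joint bin is prescribed one minus
filler of each side, and its size is the sum of their two offsets less one.
For every class, the prescriptions add up to the number of items of that class.

\begin{table}[ht]
\caption{Heavy items with label $y\in Y_i$, and bins of side $i$, where $m_i=|Y_i|$.}\label{tab:gadget}
\centering\small
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
class & copies & deviation\\
\midrule
holder & $H$ & $-y$\\
plus filler & $H$ & $+y$\\
plus key & $1$ & $-Hy$\\
minus filler & $H$ & $-y$\\
minus key & $1$ & $+Hy$\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{@{}lcl@{}}
\toprule
bin & copies & prescription\\
\midrule
store & $H(m_i-1)$ & one holder\\
exit & $H$ & one holder, one plus filler\\
plus & $m_i-1$ & one plus key, $H$ plus fillers\\
minus & $m_i-1$ & one minus key, $H$ minus fillers\\
link & $1$ & one plus key, one minus key\\
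\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of parts (i) and (ii)]
  \pitem{i} There are $O\bigl(H(L/g+g)\bigr)$ bins in $Q+E^+$, and each has
  size at most $(H+1)K_9=O(H^{12}L)$.
  \pitem{ii} Write $x=u_1+u_2$ with $u_i\in Y_i$. For each label $y\ne u_i$ of
  side $i$, the plus key and the plus fillers fill a plus bin, the minus key
  and the minus fillers fill a minus bin, and each holder fills a store bin
  together with a light item $y$. For the label $u_i$, the two keys fill the
  link bin, the holders and plus fillers fill the exit bins, and the minus
  fillers go to the joint bins. Each joint bin has room $u_1+u_2-1$ left, which
  takes an item $x-1$. There remain $H$ light items $u_1$ and $H$ light items
  $u_2$, and they fill the $H$ bins of size $x$ in pairs.
\end{proof}

Part (iii) is proved in Appendix~\ref{app:proofs}. The keys force all $H$ joint
bins to make the same selection $u_1$, so all $H$ missing units must be
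recovered within one block of $g$ consecutive weights, where $E^+$ has only
$H-1$ bins.

\section{Dimension and Crossing Number}\label{sec:main}

This section combines the movable deficit with a large set of partitions whose
tail counts are close. Against itself, a partition cancels and leaves the
infeasible pair of Theorem~\ref{thm:deficit}. Against any other partition of
the set, it supplies at some weight the one gain that the allowance lacks.

\begin{theorem}[Crossing number of dominance]\label{thm:main}
  As $c\to\infty$, every monotone family of curves on the full patterns that
  completes the cone has crossing number at least
  \begin{equation}\label{eq:main}
    N\exp\bigl(-O(c^{1/2-1/120}\log c)\bigr).
  \end{equation}
  In particular the dimension and the crossing number, both of the set of all
  patterns and of the set of full patterns, are $N^{1-o(1)}=p(c)^{1-o(1)}$.
\end{theorem}

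\begin{proof}
  We choose the parameters, select the partitions, construct the probes and
  then check the hypotheses of Lemma~\ref{lem:probes}. Throughout, $c$ is
  large.

  \pitem{a} Let $t=\lfloor c^{1/120}\rfloor$, $H=t^2$, $g=t^{29}$ and
  $x_0=\lceil\sqrt c/t\rceil$, and let $L$ be the least multiple of $g$ that is
  at least $t\sqrt c$. Since $\sqrt c\ge t^{60}$, we have
  $(H+2)V\le2t^{33}\le x_0<L\le2t\sqrt c$. Take $P$ and $Q$ from
  Theorem~\ref{thm:deficit}. By its part (i),
  \begin{equation*}
    \load(Q+E^+)=O\bigl(c/t+t^{56}\sqrt c\bigr)=O(c/t).
  \end{equation*}
  Put $m=c-\load(Q+E^+)$.

  \pitem{b} Regard a partition $\lambda$ of $m$ as a multiset, and list its
  parts as $\lambda_1\ge\lambda_2\ge\cdots$, followed by zeros. Its signature
  records
  \begin{itemize}[itemsep=0pt,topsep=2pt]
  \item the counts $n_\lambda(x)$ for $x\le x_0$ and for the multiples $x<L$ of $g$;
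  \item the parts $\lambda_j$ for $j\le c/L$, and the parts $\lambda_{jH}$ for
    $j\le c/(x_0H)$.
  \end{itemize}
  A signature consists of $O(\sqrt c/t)$ integers between $0$ and $c$. Let
  $\Lambda$ be a largest set of partitions of $m$ with a common signature.
  By~\eqref{eq:hr} and step (a),
  \begin{equation}\label{eq:size}
    \log|\Lambda|\ge\log p(m)-O\Bigl(\frac{\sqrt c\,\log c}{t}\Bigr)
    =\log N-O\Bigl(\frac{\sqrt c\,\log c}{t}\Bigr).
  \end{equation}
  At most $c/L$ parts are at least $L$, so the signature determines
  $n_\lambda(x)$ for $x\ge L$, and hence for every $x\notin X$. For $x>x_0$ we
  have $n_\lambda(x)\le c/x_0$, so the signature also determines
  $\lfloor n_\lambda(x)/H\rfloor=|\{j\ge1:\lambda_{jH}\ge x\}|$. Thus all
  $\lambda,\mu\in\Lambda$ satisfy
  \begin{equation}\label{eq:close}
    n_\lambda(x)=n_\mu(x)\ \text{ for }x\notin X,\qquad
    |n_\lambda(x)-n_\mu(x)|\le H-1\ \text{ for }x\in X.
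  \end{equation}
  Define
  \begin{equation*}
    A_\lambda=\lambda+P+E^-,\qquad B_\lambda=\lambda+Q+E^+ .
  \end{equation*}
  Each $B_\lambda$ is a full pattern. Part (iii) of Theorem~\ref{thm:deficit}
  and part (ii) of Lemma~\ref{lem:rules} give $A_\lambda\npreceq B_\lambda$.

  \pitem{c} Consider a weight $x\in X$ and an integer $\theta$ for which the
  set $\Lambda_{x,\theta}=\{\lambda\in\Lambda:n_\lambda(x)\le\theta\}$ is
  neither empty nor all of $\Lambda$. There are at most $c^2$ such pairs. The
  pointwise maximum of the $n_\lambda$ over $\Lambda_{x,\theta}$ is
  nonincreasing and eventually zero, so it is the tail count of a multiset
  $\zeta$. Define the probe
  \begin{equation*}
    G_{x,\theta}=\zeta+P+E^- .
  \end{equation*}
  By Lemma~\ref{lem:rules}, $A_\lambda\preceq G_{x,\theta}$ for
  $\lambda\in\Lambda_{x,\theta}$. For
  $\mu\in\Lambda\setminus\Lambda_{x,\theta}$ we claim that
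  \begin{equation}\label{eq:surplus}
    \zeta+E^-+x^{\times H}\;\preceq\;\mu+E^++(x-1)^{\times H}.
  \end{equation}
  At a weight $z$, the tail count of the right side minus that of the left
  side is
  \begin{equation*}
    \bigl(n_\mu(z)-n_\zeta(z)\bigr)+\bigl(n_{E^+}(z)-n_{E^-}(z)\bigr)-H\,[z=x].
  \end{equation*}
  By~\eqref{eq:allowance} and~\eqref{eq:close}, this is nonnegative for
  $z\notin X$, and it is at least $-(H-1)+(H-1)=0$ for $z\in X\setminus\{x\}$.
  At $z=x$ we have $n_\mu(x)>\theta\ge n_\zeta(x)$, so it is at least
  $1+(H-1)-H=0$. This proves~\eqref{eq:surplus}. Adding part (ii) of
  Theorem~\ref{thm:deficit} and cancelling $x^{\times H}+(x-1)^{\times H}$
  gives $G_{x,\theta}\preceq B_\mu$.

  Now let $\lambda\ne\mu$. Their tail counts differ and have the same sum $m$,
  so $n_\lambda(x)<n_\mu(x)$ for some $x$, and $x\in X$ by~\eqref{eq:close}.
  With $\theta=n_\lambda(x)$ we obtain
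  \begin{equation}\label{eq:through}
    A_\lambda\preceq G_{x,\theta}\preceq B_\mu .
  \end{equation}

  \pitem{d} Every $A_\lambda$ and every probe is dominated by a full pattern,
  so it has load at most $c$. Add items of weight one to make each of them
  full. The relations~\eqref{eq:through} survive, because the added items
  exactly fill the room that a packing leaves in a full pattern. Clearly
  $A_\lambda\npreceq B_\lambda$ survives as well. All $A_\lambda$ receive the
  same number of added items. Hence for each $f\in\calC$ the difference
  $D=f(B_\lambda)-f(A_\lambda)$ does not depend on $\lambda$, and for any
  $\lambda\ne\mu$,
  \begin{equation*}
    2D=\bigl(f(B_\mu)-f(A_\lambda)\bigr)+\bigl(f(B_\lambda)-f(A_\mu)\bigr)\ge0 .
  \end{equation*}
  Thus $A_\lambda\fdom B_\lambda$, and a family that completes the cone rejects
  every pair $(A_\lambda,B_\lambda)$. Lemma~\ref{lem:probes} with $q=c^2$,
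  together with~\eqref{eq:size}, gives the bound~\eqref{eq:main}.

  Finally, an exact family on all patterns restricts to an exact family on the
  full ones, and the upper bound $N$ was noted after
  Definition~\ref{def:curves}.
\end{proof}

On full patterns $A\preceq B$ means that the partition $A$ refines $B$, so the
theorem gives the dimension of the refinement order up to the $o(1)$ in the
exponent. It also shows that if every curve is an exponential sum with real
exponents, as the power curves are, then some curve of an exact family has
$N^{1-o(1)}$ terms. The probes give a bound for several parameters too, with
Definition~\ref{def:curves} read for $I\subseteq\R^r$.

\begin{corollary}[Several parameters]\label{cor:poly}
  Fix $r\ge1$. If a monotone family on the full patterns completes the cone and
  consists of polynomials of degree at most $\Delta$ on a set
  $I\subseteq\R^r$, then $\Delta\ge N^{(1-o(1))/r}$.
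\end{corollary}

\begin{proof}
  Take the patterns constructed above. The derivation of~\eqref{eq:flip} does
  not use the order of $I$. It gives points $s_\lambda\in\R^r$ such that, for
  any two of them, some difference of two probe polynomials has strictly
  opposite signs there. Discard the differences that vanish identically, and
  move the points slightly so that no remaining difference vanishes at them and
  all strict signs are kept. We obtain $|\Lambda|$ distinct sign vectors
  without zero entries, for at most $c^4$ polynomials. By a theorem of
  Warren~\cite{warren}, $M\ge r$ polynomials of degree at most $\Delta\ge1$ in
  $r$ variables have at most $(4e\Delta M/r)^r$ such sign vectors. Repeating
  polynomials if necessary, take $M=c^4$ and apply~\eqref{eq:size}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The monotone representation of~\cite{ataei} can be improved substantially as an
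approximation, from stretch $\Theta(c^{1/4})$ to stretch at most $2$. It cannot
be made exact on all patterns while the curves stay simple. Exact curves cross
$N^{1-o(1)}$ times, and granting all superadditive tests for free does not
lower this exponent. The result concerns representations that encode each
pattern on its own and compare the codes pointwise. It places no bound on tests
that read the two patterns together, for instance by first cancelling their
common items. The error term of Theorem~\ref{thm:main} has not been optimized,
and at practical capacities the informative bound is that of
Theorem~\ref{thm:few}.

One remaining question is the exponent for fractional dominance. Its dimension
lies between $\exp(\Omega(\sqrt c))$ and $N$, and the movable deficit cannot
decide where, since it is fractionally feasible. Another concerns patterns of
at most $k$ items, whose crossing number we have placed between
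$\Omega(c^{k-3})$ and $O(c^{k-1})$. It is unbounded from $k=4$ on, and we have
not determined whether it is bounded for triplets.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of part (iii) of Theorem~\ref{thm:deficit}]
  Suppose that $P+E^-$ is packed into $Q+E^+$. We first show that the heavy
  items obey the prescriptions and that each side selects a label. We then
  remove the heavy items and derive a contradiction from what is left.

  \pitem{a} \emph{Every bin of $Q$ holds exactly its prescribed heavy items.}
  Deviations are at most $HL$ in absolute value. A heavy item thus weighs at
  least $K_0-HL>L$ and fits in no bin of $E^+$. We use downward induction on
  the class $j$, assuming the claim for all higher classes. Consider a bin that
  is prescribed $\nu_i$ items of class $i$, so that $\nu_i\le H$ and
  $\sum_i\nu_i\le H+1$. Since $H\sum_{i<j}K_i=K_j-K_0$, its size is at most
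  \begin{equation*}
    \sum_{i\ge j}\nu_iK_i+K_j-K_0 .
  \end{equation*}
  If it held $\nu_j+1$ items of class $j$, these and its items of higher
  classes would number at most $H+2$ and weigh at least
  \begin{equation*}
    \sum_{i\ge j}\nu_iK_i+K_j-(H+2)HL .
  \end{equation*}
  This exceeds the size, because $(H+2)HL<K_0$. So no bin exceeds its
  prescription of class $j$. The prescriptions add up to the number of items of
  that class, so every bin meets its prescription. It follows that the
  deviations in each bin have a nonpositive sum.

  \pitem{b} \emph{Each side selects a label.}
  On side $i$, let the link bin hold the plus key with label $u_i$ and the
  minus key with label $u_i'$. Its deviations give $u_i'\le u_i$.

  A plus key with label $y<u_i$ lies in a plus bin, with $H$ plus fillers whose
  labels sum to at most $Hy$. By induction on $y$, these are exactly the $H$
  plus fillers with label $y$, since all those with smaller labels are already
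  used. The plus fillers in the exit bins therefore have labels at least $u_i$.
  In an exit bin the label of the holder is at least that of the filler.

  In the same way, a minus key with label $y>u_i'$ lies with $H$ minus fillers
  whose labels sum to at least $Hy$. By downward induction on $y$, these are
  the minus fillers with label $y$. The minus fillers in the joint bins
  therefore have labels at most $u_i'$.

  For $r=1,\dots,H$ let $h_{ir}$ be the label of the holder in the $r$th exit
  bin of side $i$, and let $e_{ir}$ be the label of the minus filler of side
  $i$ in the $r$th joint bin. We have shown that
  \begin{equation}\label{eq:labels}
    e_{ir}\le u_i\le h_{ir}\qquad(i=1,2;\ r=1,\dots,H).
  \end{equation}

  \pitem{c} \emph{Removing the heavy items.}
  Treat the room that the heavy items leave in a bin as a bin of that size. The
  room in a store bin is the label of its holder, and the room in the $r$th
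  joint bin is $e_{1r}+e_{2r}-1$. The exit, plus, minus and link bins of side
  $i$ together contain the holders $h_{ir}$ and all keys and fillers of that
  side except the minus fillers $e_{ir}$. The deviations of all keys and
  fillers of a side sum to zero, so the total room in these bins is
  \begin{equation*}
    \sum_{r=1}^H(h_{ir}-e_{ir}).
  \end{equation*}
  On side $2$ this total is less than $Hg=V$. Every light item and every item
  of $E^-$ weighs more than $V$, so that room is unused. On side $1$ each of
  these rooms is a multiple of $g$. Let $J$ be the multiset of the positive
  ones.

  The rooms of the store bins coincide, as a multiset, with the light items
  other than one copy for each $h_{ir}$. Cancelling them by part (ii) of
  Lemma~\ref{lem:rules} leaves
  \begin{equation}\label{eq:residual}
    \{h_{1r}\}_{r}+\{h_{2r}\}_{r}+E^-\;\preceq\;\{e_{1r}+e_{2r}-1\}_{r}+J+E^+,
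    \qquad \load(J)=\sum_{r}(h_{1r}-e_{1r}).
  \end{equation}
  Fix a packing that witnesses~\eqref{eq:residual}. Call the $H$ items $h_{2r}$
  fine and the other items coarse, and continue to call the bins
  $e_{1r}+e_{2r}-1$ joint.

  \pitem{d} \emph{The multiset $J$ is empty.}
  Round every item and every bin of~\eqref{eq:residual} down to a multiple of
  $g$. The packing remains feasible. The coarse items and the bins of $J$ do
  not change, each fine item becomes $V$, the $r$th joint bin becomes
  $e_{1r}+V$, and $E^+$ becomes $E^-$. By the value of $\load(J)$, the rounded
  items and the rounded bins have the same total. So every rounded bin is
  exactly full.

  A joint bin or a bin of $E^+$ has rounded size greater than $HV$, which is
  the rounded weight of all fine items together. It therefore holds a coarse
  item. There are as many such bins as coarse items, so each holds exactly one,
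  and a bin of $J$ holds none. A bin of $J$ would then be filled exactly by the
  rounded weights of some fine items. Their true weights are larger, which is
  impossible. Hence $J$ is empty, and~\eqref{eq:labels} gives
  $h_{1r}=e_{1r}=u_1$ for every $r$.

  \pitem{e} \emph{All fine items need bins of the same rounded size.}
  The coarse items now form the multiset $E^-+u_1^{\times H}$, and the rounded
  bins form the multiset $E^-+(u_1+V)^{\times H}$. A bin with coarse item $y$
  and $\tau\ge0$ fine items has rounded size $y+\tau V$. Associate with it the
  interval $(y,y+\tau V]$. The number of these intervals that contain an
  integer $z$ is the tail count of the rounded bins at $z$ minus that of the
  coarse items. This difference is zero unless $u_1<z\le u_1+V$. Every bin with
  $\tau\ge1$ thus has $y=u_1$ and $\tau=1$.

  The $H$ fine items consequently lie in $H$ different bins of rounded size
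  $u_1+V$. By~\eqref{eq:labels}, each of these bins has true load at least
  $u_1+u_2$, whereas a joint bin has size at most $u_1+u_2-1$. So all $H$ bins
  belong to $E^+$. But $E^+$ has at most $H-1$ bins of any one rounded size, a
  contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{martello}
Martello, S., Toth, P.: Knapsack Problems: Algorithms and Computer
Implementations. Wiley, Chichester (1990)

\bibitem{ataei}
Ataei, M.: Entropic column generation and Lehmer branch-and-price for bin
packing problem. arXiv:2611.01251 (2026)

\bibitem{dushnik}
Dushnik, B., Miller, E.W.: Partially ordered sets. American Journal of
Mathematics \textbf{63}, 600--610 (1941)

\bibitem{dilworth}
Dilworth, R.P.: A decomposition theorem for partially ordered sets. Annals of
Mathematics \textbf{51}, 161--166 (1950)

\bibitem{golumbic}
Golumbic, M.C., Rotem, D., Urrutia, J.: Comparability graphs and intersection
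graphs. Discrete Mathematics \textbf{43}, 37--46 (1983)

\bibitem{sidney}
Sidney, J.B., Sidney, S.J., Urrutia, J.: Circle orders, $n$-gon orders and the
crossing number. Order \textbf{5}, 1--10 (1988)

\bibitem{brightwell}
Brightwell, G., Winkler, P.: Sphere orders. Order \textbf{6}, 235--240 (1989)

\bibitem{ziegler}
Ziegler, G.M.: On the poset of partitions of an integer. Journal of
Combinatorial Theory, Series A \textbf{42}, 215--222 (1986)

\bibitem{engen}
Engen, M., Vatter, V.: On the dimension of downsets of integer partitions and
compositions. arXiv:1703.06960 (2017)

\bibitem{lewis}
Lewis, D., Souza, V.: The order dimension of divisibility. arXiv:2001.08549
(2020)

\bibitem{haiman}
Haiman, M.: The dimension of divisibility orders and multiset posets.
arXiv:2201.12952 (2022)

\bibitem{kuperberg}
Kuperberg, G.: The capacity of hybrid quantum memory. IEEE Transactions on
Information Theory \textbf{49}, 1465--1473 (2003). arXiv:quant-ph/0203105

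\bibitem{openai}
OpenAI: Additive hardness and unbounded configuration gaps in bin packing.
Preprint, github.com/openai/math (2026)

\bibitem{doron}
Doron-Arad, I.: Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with
three items per bin. arXiv:2611.09447 (2026)

\bibitem{ripatti}
Ripatti, A.: Slot trees and the additive configuration gap in bin packing.
arXiv:2612.24601 (2026)

\bibitem{garey}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory
of NP-Completeness. Freeman, San Francisco (1979)

\bibitem{hardy}
Hardy, G.H., Ramanujan, S.: Asymptotic formulae in combinatory analysis.
Proceedings of the London Mathematical Society (2) \textbf{17}, 75--115 (1918)

\bibitem{warren}
Warren, H.E.: Lower bounds for approximation by nonlinear manifolds.
Transactions of the American Mathematical Society \textbf{133}, 167--178 (1968)

\end{thebibliography}

\end{document}
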